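\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Op}{\mathcal O}
\newcommand{\Cl}{\mathcal C}
\newcommand{\II}{\mathrm{II}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A Calder\'on--Zygmund inequality for level-sets and the source condition in total variation regularization}
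\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in dimensions $2\ls d\ls 7$, at which functions the total variation has a subgradient in $L^p(\R^d)$, $d\ls p<\infty$. This happens exactly when the inverse radius of the balls that can be rolled on both sides of the level-sets belongs to $L^p$. The endpoint $p=d$ turns the source condition of total variation denoising into an explicit geometric property, with no regularity assumed of the function. The proof also gives a Calder\'on--Zygmund inequality for the $1$-Laplacian, with respect to Lebesgue measure and for every exponent in $(1,\infty)$. Examples show that the characterization fails for $p<d$ and for $d\gs 8$.
\end{abstract}

\section{Introduction}
Most results on the geometric convergence of total variation regularization start from the source condition of Burger and Osher \cite{BurOsh}. For the problem
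\begin{equation}\label{eq:P}
\inf_{u\in L^q(\R^d)}\frac1\sigma\|Au-Au^\dag-w\|_Y^\sigma+\alpha\TV(u),\tag{$P_{\alpha,w}$}
\end{equation}
it asks that the range of $A^\ast$ meet $\partial\TV(u^\dag)\subset L^p(\R^d)$, where $p=q/(q-1)$. Under this condition, Hausdorff convergence of level-sets was obtained for planar denoising in \cite{CDPP}, for planar inverse problems in \cite{IMS}, and by Iglesias and Mercier \cite{IM} in every dimension, provided that $p\gs d$. The uniform bounds of \cite{BIM} use the same condition, and the support recovery results of \cite{DDP} a stronger one. For every operator the condition requires that $\partial\TV(u^\dag)\neq\emptyset$, and for denoising it requires nothing more. These works leave open which images have this property.

The classical description of $\partial\TV$ \cite{ACM} restates the question as the existence of a calibrating vector field. Such fields are known for special shapes, notably convex ones \cite{BCN,ACC}. For a single set, there is also the optimal variational curvature of Barozzi \cite{Bar}, defined through a family of minimization problems and used in \cite{IM2} to treat denoising without a source condition. Necessary conditions come from regularity theory. If $d\ls7$ and $\partial\TV(u)\ne\emptyset$, the boundary of each level-set is of class $\mathcal C^{1,\beta}$ when $p>d$ \cite{Mas}, with an optimal exponent found by Schmidt and Sch\"utt \cite{SS1,SS2}. When $p=d$ it is a H\"older manifold, and bi-Lipschitz in the plane \cite{Pao,AP}. These conditions are not sufficient, and they concern one level-set at a time. A subgradient has to be a curvature for all the level-sets at once.

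Our aim is to give a necessary and sufficient condition for arbitrary functions. Let $\Op_ru$ and $\Cl_ru$ be the morphological opening and closing of $u$ by balls of radius $r$, and let $1/K_u(x)$ be the supremum of the radii for which they agree at $x$. In Theorems \ref{thm:sub} and \ref{thm:crit} we prove that for $2\ls d\ls7$, $d\ls p<\infty$ and every $u\in L^q(\R^d)$,
\begin{equation}\label{eq:main}
\partial\TV(u)\neq\emptyset\quad\Longleftrightarrow\quad
\|K_u\|_{L^p}^p=p\int_0^\infty\frac{\big|\{\Op_ru\neq\Cl_ru\}\big|}{r^{p+1}}\dd r<\infty .
\end{equation}
For $p>d$, the norm of the minimal subgradient is comparable to $\|K_u\|_{L^p}$. For $p=d$ the comparison involves a logarithm, which cannot be removed. For instance, a corner of a planar polygon or a nondegenerate maximum of a smooth function contributes a multiple of $r^d$ to the numerator, so both narrowly violate the condition with $p=d$.

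The implication from right to left is a form of the familiar comparison with balls (see \cite[Sec.\ 3]{IM2}). The converse is the substance of the paper. A subgradient prescribes only the mean curvature $-\div(\nabla u/|\nabla u|)$ of the level-sets, while $K_u$ controls all their principal curvatures. In this sense \eqref{eq:main} is the analogue for the $1$-Laplacian of the fact that the domain of the Laplacian in $L^p$ is $W^{2,p}$. Indeed, where $u$ is smooth with $\nabla u\ne0$, we deduce in Theorem \ref{thm:CZ} that the second fundamental form $\II_u$ of the level-sets satisfies
\begin{equation}\label{eq:CZintro}
\int|\II_u|^s\dd x\ls C(d,s)\int_{\R^d}|v|^s\dd x\qquad\text{for all }v\in\partial\TV(u),\ 1<s<\infty .
\end{equation}
For smooth foliations the case $s=2$ reflects a classical divergence identity \cite{BLR}. For other exponents we are not aware of such an inequality, even in the smooth case. It does not follow by applying elliptic estimates on each level-set and integrating. That procedure gives the measure $|\nabla u|\dd x$, and the weight $1/|\nabla u|$ needed to return to Lebesgue measure is not controlled.

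We follow the scheme of Caffarelli's proof of $W^{2,p}$ estimates \cite{Caf}, with sliding paraboloids as in \cite{Sav}. Balls are replaced by thin slabs adapted to the level-sets, in the spirit of the sections of \cite{CG}. The new step is a contact set estimate for an ordered family of graphs, in which each graph is weighted by its gap to the next one (Proposition \ref{prop:stack}). Its errors telescope, so it depends neither on the number of graphs nor on their spacing.

\subsection{Preliminaries}
Throughout, $d\gs2$ and, unless stated otherwise, $1<q\ls d/(d-1)$, so that $p=q/(q-1)\gs d$. Balls are open. The letters $c,C$ denote positive constants that depend only on $d$, unless other dependences are indicated. We identify a measurable set $E$ with its points of density one, and $\partial E$ is the set of $x$ with $0<|E\cap B(x,r)|<|B(x,r)|$ for all $r>0$. Thus a connected open set misses $\partial E$ exactly when $1_E$ is constant on it.

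\paragraph{Subgradients and level-sets.}
We regard $\TV$ as a functional on $L^q(\R^d)$ with values in $[0,\infty]$. The \emph{level-sets} of $u$ are $E^t(u)=\{u>t\}$ for $t>0$ and $E^t(u)=\{u<t\}$ for $t<0$. If $v\in\partial\TV(u)$, then \cite[Sec.\ 4]{IM}
\begin{equation}\label{eq:levels}
\Big|\int_Fv\Big|\ls\per(F)\ \text{ whenever }|F|<\infty,\qquad \per(E^t(u))=\operatorname{sign}(t)\int_{E^t(u)}v\ \text{ for a.e.\ }t.
\end{equation}
We write $\Theta_d$ for the isoperimetric constant. The next fact is known (compare \cite[Sec.\ 5.1]{IM}).

\begin{lemma}\label{lem:bounded}
If $v\in\partial\TV(u)$, every level-set of $u$ is bounded. If $p=d$, then $u$ has compact support.
\end{lemma}
\begin{proof}
Let $E=E^t(u)$ satisfy \eqref{eq:levels}, and put $B_r=B(0,r)$ and $m(r)=|E\setminus B_r|$. For a.e.\ $r$ we have $\per(E\setminus B_r)+\per(E\cap B_r)=\per(E)-2m'(r)$, whence
\[\Theta_d\,m^{1-1/d}\ls\per(E\setminus B_r)\ls-2m'+\|v\|_{L^d(E\setminus B_r)}\,m^{1-1/d}.\]
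If $\|v\|_{L^d(E\setminus B_{r_0})}\ls\Theta_d/2$, it follows that $m$ vanishes at $r_0+4d|E|^{1/d}/\Theta_d$. For $p=d$ we can take $r_0$ independent of $t$, and then \eqref{eq:levels} also gives $\Theta_d|E|^{1-1/d}\ls2\|v\|_{L^1(B_{r_0})}$.
\end{proof}

\paragraph{Openings, closings and rolling balls.}
The following operators are basic in mathematical morphology \cite{Mat}.
\begin{definition}
For $u\in L^1_{\rm loc}(\R^d)$ and $r>0$, let
\[\Op_ru(x)=\sup_{|y-x|<r}\ \operatorname*{ess\,inf}_{B(y,r)}u,\qquad \Cl_ru(x)=\inf_{|y-x|<r}\ \operatorname*{ess\,sup}_{B(y,r)}u .\]
The \emph{rolling curvature} of $u$ is $K_u(x)=\inf\{1/r\mid\Op_ru(x)=\Cl_ru(x)\}\in[0,\infty]$.
\end{definition}
We have $\Op_ru\ls\Cl_ru$, the interval between these values grows with $r$, and at Lebesgue points it contains $u(x)$. The equality in \eqref{eq:main} is therefore the layer cake formula. For a set we write $K_E=K_{1_E}$, that is,
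\[K_E(x)=\inf\{1/r\mid x\text{ lies in a ball of radius $r$ that misses }\partial E\}.\]
It vanishes outside the closed convex hull of $E$.

If $T\subset\R\setminus\{0\}$ is countable and dense, and $|\{u=t\}|=0$ for $t\in T$, then
\begin{equation}\label{eq:sup}
K_u=\sup_{t\in T}K_{E^t(u)}\quad\text{a.e.}
\end{equation}
Indeed, if the supremum at $x$ is less than $1/r$, no $t\in T$ lies strictly between $\Op_ru(x)$ and $\Cl_ru(x)$, so these values agree. Conversely, if $\Op_ru(x)=\Cl_ru(x)=u(x)\neq t$, then $u-t$ has a strict sign on some ball of radius $r$ containing $x$.

\paragraph{Sets of bounded variational curvature.}
A set $G$ of locally finite perimeter is a \emph{$\Lambda$-minimizer} if $\per(G;U)\ls\per(G';U)+\Lambda|G\Delta G'|$ whenever $G\Delta G'\Subset U$ with $U$ open and bounded. Its complement is then also a $\Lambda$-minimizer. We put $n=d-1$, write $D(x,r)$ for balls of $\R^n$ and $D_r=D(0,r)$, and set
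\[H(f)=\div\big(\nabla f/\sqrt{1+|\nabla f|^2}\big).\]
The restriction on the dimension enters only through the following classical result.

\begin{prop}\label{prop:reg}
Let $d\ls7$. For each $\eps>0$ there is $\tau(\eps)\in(0,1)$ such that, if $G$ is a $\Lambda$-minimizer and $\xi\in\partial G$, then in $B(\xi,\tau(\eps)/\Lambda)$ the set $G$ is, after a rotation, the epigraph of an $\eps$-Lipschitz function. Wherever $G$ is the epigraph of a Lipschitz function $f$, one has $|H(f)|\ls\Lambda$ and $f\in W^{2,s}_{\rm loc}$ for all $s<\infty$.
\end{prop}
To see the uniformity, note that $\Lambda_i$-minimizers with $\Lambda_i\to0$ and with $0$ on their boundaries subconverge to an entire perimeter minimizer. This limit is a half-space when $d\ls7$ \cite[Ch.\ 17]{Giu}, and the convergence is then locally $\mathcal C^1$ \cite[Chs.\ 21 and 26]{Mag}. The last assertion follows from the first variation and linear elliptic theory \cite[Chs.\ 8 and 9]{GT}.

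Now let $f,g$ be $C$-Lipschitz on $D(x,4s)$, with $|H(f)|,|H(g)|\ls\Lambda$. Their difference solves a linear, uniformly elliptic equation in divergence form, with right hand side bounded by $2\Lambda$. Local boundedness and Harnack's inequality \cite[Ch.\ 4]{HL} give
\begin{align}
\sup_{D(x,s)}|g-f|&\ls C\Big(s^{-n}\int_{D(x,4s)}|g-f|+\Lambda s^2\Big),\label{eq:locmax}\\
\sup_{D(x,s)}(g-f)&\ls C\Big(\inf_{D(x,s)}(g-f)+\Lambda s^2\Big)\qquad\text{if }f\ls g.\label{eq:harnack}
\end{align}

\subsection{Organization of the paper}
We begin with three examples that mark the range of dimensions and exponents in which \eqref{eq:main} can hold.

In Section \ref{sec:trunc} we build a subgradient from the rolling curvature. In the other direction, we show that a function with a subgradient agrees, outside a small set, with one whose level-sets have bounded mean curvature.

At small scales these level-sets form an ordered family of almost minimal graphs, and Section \ref{sec:graphs} is devoted to such families. In Section \ref{sec:integrability} we transfer the resulting estimate to the original function and prove \eqref{eq:main}, first for subcritical and then for critical $q$.

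The last section contains \eqref{eq:CZintro} and two consequences for regularization.

\section{Dimension and integrability: three examples}\label{sec:examples}
The examples rely on the following observation. If $z$ is a compactly supported field with $|z|\ls1$, $\div z\in L^p$ and $\int u\div z=\TV(u)$, then $\div z\in\partial\TV(u)$.

\begin{example}[Failure for $d\gs8$]\label{ex:simons}
Let $\mathcal S=\{(x',x'')\in\R^4\times\R^4\mid|x'|<|x''|\}$ be the Simons cone. Its outer normal extends to a divergence free unit field $z_0$, continuous away from the origin \cite{BDG}. Let $E\subset\R^8$ be a bounded set that equals $\mathcal S$ in $B(0,2)$ and is smooth away from the origin. In $B(0,2)\setminus B(0,1)$, interpolate with a cutoff between $z_0$ and a smooth, compactly supported extension of the normal of $E$ of length at most one. The resulting field $z$ has bounded divergence, so $\div z\in\partial\TV(1_E)$ for every $p$.

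A ball $B(y,r)$ that misses $\partial\mathcal S$ has $r\ls|y|/\sqrt2$. Hence $K_E(x)\gs(\sqrt2-1)/|x|$ near the origin, and $K_E\notin L^p$ for $p\gs8$.

For $d>8$, let $\rho$ be the signed distance to a large smooth closed hypersurface of $\R^{d-7}$ that has a flat piece. Take the preimage of $E$ under the map $(x,y)\mapsto(x,\rho(y))$ on $\R^7\times\R^{d-7}$, with the field $(z_1,\dots,z_7,z_8\nabla\rho)$. The divergence gains only the bounded term $z_8\Delta\rho$. Near the flat piece the set is $\mathcal S\times\R^{d-8}$, so the conclusion is the same.

If we stretch these sets by a factor of two in the variables $x'$, they no longer have a subgradient in $L^d$. Otherwise, since the $L^d$ norm of a curvature is scale invariant, blowing up would show that the stretched cone minimizes perimeter. However, $\{|x'|=2|x''|\}$ has nonzero mean curvature. By Corollary \ref{cor:diffeo}, this cannot happen for $d\ls7$.
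\end{example}

\begin{example}[Failure for $1<p<d$]\label{ex:dust}
Let $Z$ be compact, nowhere dense and of positive measure. Take disjoint balls $B(x_i,2r_i)$ in a bounded part of its complement, accumulating at every point of $Z$, with $\sum r_i^{d-p}<\infty$. Each $B(x_i,r_i)$ is calibrated by a field supported in the doubled ball, with divergence at most $C/r_i$ in absolute value. Summing these fields gives a subgradient in $L^p$ at the indicator of $E=\bigcup B(x_i,r_i)$. On the other hand, $K_E=\infty$ on $Z$.
\end{example}

\begin{example}[A logarithm for $p=d$]\label{ex:log}
Let $|x_0|=3/2$ and let $s>0$ be small. Take a Lipschitz profile $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, is constant on $[3/2-2s,3/2+2s]$, and is strictly decreasing elsewhere. Put
\[u_s(x)=\psi(|x|)+2\cdot1_{B(x_0,s)}(x).\]
Fix a compactly supported Lipschitz field of length at most one that equals $x/|x|$ for $1\ls|x|\ls2$. Interpolate it in $B(x_0,2s)\setminus B(x_0,s)$ with $(x-x_0)/\max(s,|x-x_0|)$. Its divergence is then a subgradient $v_s\in\partial\TV(u_s)$ with $|v_s|\ls C/s$ and $\|v_s\|_{L^d}\ls C$.

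Let $1<|x|<3/2-2s$. If $\Cl_ru_s(x)=u_s(x)$, the ball of radius $r$ externally tangent to $B(0,|x|)$ at $x$ cannot contain $x_0$. Therefore
\[K_{u_s}(x)\gs\frac{2\,(x_0-x)\cdot x}{|x|\,|x_0-x|^2},\qquad\text{and so}\qquad\|K_{u_s}\|_{L^d}^d\gs c\log(1/s).\]
\end{example}

\section{Construction and truncation of subgradients}\label{sec:trunc}
We start with the easier implication in \eqref{eq:main}, which holds in every dimension.

\begin{prop}\label{prop:suff}
If $u\in L^q(\R^d)$ and $K_u\in L^p(\R^d)$, there is $v\in\partial\TV(u)$ with $|v|\ls dK_u$.
\end{prop}
\begin{proof}
Let $B$ be a ball of radius $r$. By the isoperimetric inequality, $\per(G\cap B)\gs\frac dr|G\cap B|$, with equality for $G=B$. Submodularity of the perimeter, applied to $G$ and to its complement, then gives
\begin{equation}\label{eq:ball}
\per(G\cup B)\ls\per(G)+\tfrac dr|B\setminus G|,\qquad\per(G\setminus B)\ls\per(G)+\tfrac dr|B\cap G|.
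\end{equation}
We claim that for sets $E,F$ of finite measure,
\begin{equation}\label{eq:setineq}
\per(E)\ls\per(F)+d\int_{E\Delta F}K_E.
\end{equation}
We may assume that the right hand side is finite. Fix $\theta>1$ and $r_j=r_0\theta^{-j}$, and let $U_j$ be the union of the balls of radius $r_j$ that miss $\partial E$. These open sets increase with $j$. Put $U_{-1}=\emptyset$ and $F_j=(E\cap U_j)\cup(F\setminus U_j)$. Write $U_j$ as a countable union of such balls, apply \eqref{eq:ball} to one ball at a time, and use lower semicontinuity. This gives
\[\per(F_j)\ls\per(F_{j-1})+\frac d{r_j}\big|(E\Delta F)\cap U_j\setminus U_{j-1}\big|.\]
For $j\gs1$ we have $1/r_j\ls\theta K_E$ outside $U_{j-1}$. Moreover $F_j\to E$ in measure. Summing over $j$ and letting $r_0\to\infty$ and $\theta\to1$ proves \eqref{eq:setineq}.

Apply \eqref{eq:setineq} to the level-sets of $u$ and of any $\tilde u\in L^q$. By \eqref{eq:sup} and the coarea formula,
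\[\TV(u)\ls\TV(\tilde u)+d\int K_u|\tilde u-u|.\]
Taking $\tilde u=0$ shows that $\TV(u)<\infty$, and $u$ minimizes the right hand side. The integral is a continuous convex functional on $L^q$, so the sum rule for subgradients provides $v$.
\end{proof}

For the converse, the role of the Calder\'on--Zygmund decomposition is played by denoising with an $L^1$ data term. Its level-set structure is well known \cite{CE,DAG}. The measure estimate below is an instance of complete accretivity \cite{BC}.

\begin{lemma}\label{lem:trunc}
Let $v\in\partial\TV(u)$. For each $\lambda>0$ there is $u^\lambda\in u+L^1(\R^d)$ whose level-sets are bounded $\lambda$-minimizers, and such that
\begin{equation}\label{eq:gamma}
|\{u\neq u^\lambda\}|\ls\gamma_v(\lambda):=\frac2\lambda\int_{\{|v|>\lambda/2\}}|v|.
\end{equation}
\end{lemma}
\begin{proof}
By the direct method, $\TV(\cdot)+\lambda\|\cdot-u\|_{L^1}$ has a minimizer $u^\lambda$. Its level-sets have finite measure. For $t,\eta>0$, let $g=\min((u^\lambda-t)^+,\eta)$. The coarea formula gives $\TV(u^\lambda)=\TV(g)+\TV(u^\lambda-g)$. Comparing with $u^\lambda-g+\eta1_F$, where $|F|<\infty$, we find
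\[\TV(g/\eta)\ls\per(F)+\lambda\|1_F-g/\eta\|_{L^1}.\]
Letting $\eta\to0$ shows that $\{u^\lambda>t\}$ is a $\lambda$-minimizer. It is bounded by the density estimates \cite[Ch.\ 21]{Mag}. Negative levels are treated in the same way.

Next, let $g=\max(-\eta,\min(u-u^\lambda,\eta))\in L^1\cap L^\infty$. We have
\[\TV(u-g)+\TV(u^\lambda+g)\ls\TV(u)+\TV(u^\lambda).\]
For smooth functions this is an equality, because the two gradients are exchanged on $\{|u-u^\lambda|<\eta\}$ and unchanged elsewhere. The general case follows by mollification. Combine it with
\[\TV(u)\ls\TV(u-g)+\int vg\qquad\text{and}\qquad\TV(u^\lambda)+\lambda\int|g|\ls\TV(u^\lambda+g),\]
which express that $v$ is a subgradient and that $u^\lambda$ is a minimizer. We obtain $\lambda\int|g|\ls\int|v||g|$, and hence $\int|g|/\eta\ls\gamma_v(\lambda)$. Letting $\eta\to0$ gives \eqref{eq:gamma}.
\end{proof}

The function $\gamma_v$ is nonincreasing, and for $s>1$
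\begin{equation}\label{eq:gammaint}
\int_0^\infty\lambda^{s-1}\gamma_v(\lambda)\dd\lambda=\frac{2^s}{s-1}\int|v|^s,\qquad\lambda^d\gamma_v(\lambda)\ls2^d\int_{\{|v|>\lambda/2\}}|v|^d.
\end{equation}
Closeness in measure is not enough to transfer a rolling ball from one set to another. We obtain uniform closeness by using all the dyadic truncations together. From now on $2\ls d\ls7$, and we fix the exponent
\[a:=\frac{3d-1}4<d.\]

\begin{lemma}\label{lem:chain}
There is $\delta=\delta(d)\in(0,1)$ with the following property. Let $U$ be open, $E$ measurable and $0<r\ls1$. For $j\gs0$, let $G_j$ be $2^j$-minimizers with
\[|(G_j\Delta E)\cap U|\ls\delta^{d+1}\min\big(2^{-ja}r^{d+1},2^{-jd}\big).\]
If $\xi\in\partial E\cup\bigcup_j\partial G_j$ and $B(\xi,r/2)\subset U$, then $\dist(\xi,\partial G_0)\ls r^2/100$.
\end{lemma}
\begin{proof}
We first show that, for $\Lambda$-minimizers $G,G'$, a point $\xi'\in\partial G'$ and $s\ls c/\Lambda$,
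\begin{equation}\label{eq:two}
|(G\Delta G')\cap B(\xi',s)|\ls\Lambda s^{d+1}\quad\Longrightarrow\quad\dist(\xi',\partial G)\ls C\Lambda s^2.
\end{equation}
Fix a small $\eps_0=\eps_0(d)$, and take $c$ small compared with $\tau(\eps_0)$ and $\eps_0^d$. By Proposition \ref{prop:reg}, $G'$ is an $\eps_0$-Lipschitz epigraph in $B(\xi',s)$. There it differs from $G$ by a set of measure at most $cs^d$, so $\partial G$ meets $B(\xi',\eps_0s)$. Thus $G$ is also an $\eps_0$-Lipschitz epigraph in $B(\xi',s)$, and the two directions differ by at most $C\eps_0$. In common coordinates centered at $\xi'$, both boundaries are graphs of $1$-Lipschitz functions over $D_{s/2}$ that stay in the ball. Now \eqref{eq:two} follows from \eqref{eq:locmax}.

Put $s_j=\delta\min(2^{-3j/4}r,2^{-j})$. By the choice of $a$, the assumption implies
\[|(G_j\Delta G_{j+1})\cap U|\ls2^{j+1}s_j^{d+1}.\]
Let $\xi_J\in\partial G_J$ with $B(\xi_J,r/4)\subset U$. Using \eqref{eq:two} with $\Lambda=2^{j+1}$ and $s=s_j$, for $j=J-1,\dots,0$, we find points $\xi_j\in\partial G_j$ with $|\xi_j-\xi_{j+1}|\ls C\delta^22^{-j/2}r^2$. For small $\delta$ these distances add up to at most $r^2/100$, and all the balls used lie in $B(\xi_J,r/4)$. Finally, $G_j\to E$ in measure on $U$, so each point of $\partial E\cap U$ is a limit of points of $\bigcup_j\partial G_j$.
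\end{proof}

\section{Ordered families of almost minimal graphs}\label{sec:graphs}
In this section we consider functions $f_k\in W^{2,2d}_{\rm loc}(D_{100})$ with
\begin{equation}\label{eq:family}
f_1\ls f_2\ls\dots\ls f_N,\qquad|\nabla f_k|\ls\eps,\qquad|H(f_k)|\ls\eps,
\end{equation}
where $\eps$ is smaller than a dimensional constant. No constant will depend on $N$ or on $\eps$. A \emph{slab} of radius $r$ is a set
\[\Sigma_k(x,r)=\{(y,z)\in\R^n\times\R\mid|y-x|<r,\ |z-f_k(y)|<r^2\},\]
with $x\in D_1$ and $r\in\{1,\frac12,\frac14,\dots\}$. Its measure is $2|D_1|r^{d+1}$. Because the graphs are ordered, slabs have the covering properties of balls.

\begin{lemma}\label{lem:cover}
Let $x_0\in D_1$ and $r\ls1$. If $|f_k-f_m|<2r^2$ at some point of $D(x_0,r)$, then
\begin{equation}\label{eq:engulf}
|f_k-f_m|(y)\ls C(r^2+|y-x_0|^2)\quad\text{on }D(x_0,8).
\end{equation}
Moreover, any family of slabs has a countable disjoint subfamily $(\Sigma^i)$ such that each slab of the family meets some $\Sigma^i$ of equal or larger radius. The union of the whole family has measure at most $C\sum_i|\Sigma^i|$.
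\end{lemma}
\begin{proof}
For \eqref{eq:engulf}, apply \eqref{eq:harnack} on $D(x_0,s)$ with $r\ls s\ls8$. The subfamily is obtained by going through the radii in decreasing order and adding, at each step, a maximal collection of slabs disjoint from each other and from those already chosen. If $\Sigma_k(x,r')$ meets $\Sigma_m(x_0,r)$ and $r'\ls r$, then \eqref{eq:engulf} applies. It shows that $\Sigma_k(x,r')\subset\{|y-x_0|<3r,\ |z-f_m(y)|<Cr^2\}$.
\end{proof}

We measure the deviation of a graph from a hyperplane by
\[\beta_k(x,s)=\min_{\ell\text{ affine}}\ \sup_{D(x,s)}|f_k-\ell|\ls\eps s.\]

\begin{definition}
The slab $\Sigma_m(x_0,r)$ is \emph{curved} if $\beta_m(x_0,r/2)>r^2/96$ and there is an affine function $\ell$ with $|f_m-\ell|(y)\ls r^2+|y-x_0|^2$ on $D(x_0,8)$.
\end{definition}
A curved slab has $r<48\eps$ and $|\nabla\ell|\ls1$. We call an index $k$ a \emph{neighbor} of it if $|f_k-f_m|<2r^2$ somewhere in $D(x_0,r)$. By the ordering, the neighbors form an interval of indices containing $m$. Fix a smooth radial mollifier $\varrho\gs0$ supported in $D_1$, and for each neighbor put
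\begin{equation}\label{eq:rescale}
\phi_k(y)=r^{-2}(f_k-\ell)(x_0+ry),\qquad\bar\phi_k=\phi_k\ast\varrho.
\end{equation}

\begin{lemma}\label{lem:rescaled}
For $|y|<8/r$ we have
\begin{equation}\label{eq:growth}
|\phi_k(y)|\ls C(1+|y|^2),\qquad|\Delta\phi_k|\ls2\eps+\eps^2|\nabla^2\phi_k|\quad\text{a.e.}
\end{equation}
On $D_5$ we have
\begin{equation}\label{eq:smooth}
|\nabla\phi_k|+\|\bar\phi_k\|_{\mathcal C^3(D_5)}\ls C,\qquad|\Delta\bar\phi_k|+|\phi_k-\bar\phi_k|\ls C\eps.
\end{equation}
\end{lemma}
\begin{proof}
The growth bound follows from \eqref{eq:engulf}, and the bound on $\Delta\phi_k$ from writing $H(f_k)$ in nondivergence form. The coefficients of this equation are within $\eps^2$ of the identity, so the interior $W^{2,2d}$ estimate \cite[Sec.\ 9.5]{GT} gives $\|\phi_k\|_{W^{2,2d}(D_6)}\ls C$. Hence $\|\Delta\phi_k\|_{L^{2d}(D_6)}\ls C\eps$. Only the bound on $\phi_k-\bar\phi_k$ remains. If $\Phi$ is the fundamental solution of $\Delta$ in $\R^n$, then $\phi_k-\bar\phi_k=(\Phi-\Phi\ast\varrho)\ast\Delta\phi_k$. By the mean value property this kernel vanishes outside $D_1$, and it belongs to $L^{2d/(2d-1)}$.
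\end{proof}

We can now prove the central estimate. It bounds the set of points that cannot be separated from the graph just below them by a paraboloid of fixed opening.

\begin{prop}\label{prop:stack}
There is $M_1=M_1(d)\gs1$ with the following property. Put $f_{N+1}=+\infty$. Let $\mathcal B$ be the set of $(x,z)\in D_1\times\R$ such that, for some $k$, we have $0<h:=z-f_k(x)<1$ and $z<f_{k+1}(x)$, but no $b\in\R^n$ satisfies
\begin{equation}\label{eq:parab}
f_k(y)\ls f_k(x)+\frac h2+b\cdot(y-x)+M_1|y-x|^2\quad\text{for all }y\in D(x,1).
\end{equation}
Then there are disjoint curved slabs $\Sigma^i$ with $|\mathcal B|\ls C\sqrt\eps\sum_i|\Sigma^i|$.
\end{prop}
\begin{proof}
\emph{Step 1: each $(x,z)\in\mathcal B$ lies in a curved slab $\Sigma_k(x,r')$, with the same $k$.}
Let $s$ be a power of two, and suppose that
\begin{equation}\label{eq:flat}
\beta_k(x,s')\ls (s')^2/24\quad\text{for all powers of two }s'\in[s,8].
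\end{equation}
Let $\ell_{s'}$ be the optimal affine functions. Then $|\ell_{s'}-\ell_{2s'}|(y)\ls\frac5{24}s'\max(s',|y-x|)$. Summing over the scales between $s$ and $|y-x|$ gives
\begin{equation}\label{eq:flat2}
|f_k-\ell_s|(y)\ls s^2/24+|y-x|^2\quad\text{on }D(x,8).
\end{equation}
Choose $s$ with $h\ls s^2<4h$. Then \eqref{eq:flat2} would imply \eqref{eq:parab} with $b=\nabla\ell_s$, so \eqref{eq:flat} fails. Let $s_\ast\in[s,8]$ be the largest scale at which it fails. We have $s_\ast<24\eps$, and \eqref{eq:flat2} holds with $r'=2s_\ast$ in place of $s$. Thus $\Sigma_k(x,r')$ is curved, and it contains $(x,z)$ because $h<(r')^2$.

Apply Lemma \ref{lem:cover} to these slabs. Assign each point of $\mathcal B$ to a selected slab that meets its own and has equal or larger radius. Fix a selected slab $\Sigma_m(x_0,r)$, with neighbors $k_0,\dots,k_1$. A point assigned to it satisfies
\begin{equation}\label{eq:assigned}
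|x-x_0|<2r,\qquad k_0\ls k\ls k_1,\qquad h<r^2 .
\end{equation}
It suffices to show that these points have measure at most $C\sqrt\eps\,r^{d+1}$.

\emph{Step 2: contact sets.} We work in the rescaled variables \eqref{eq:rescale}. Complete the family by setting $\phi_{k_1+1}:=\phi_{k_1}+1$, which also satisfies Lemma \ref{lem:rescaled}. Define
\[\psi_k=\phi_k-\bar\phi_k,\qquad g_k(y)=\min_{x\in\overline{D_4}}\Big(\psi_k(x)+\frac12|x-y|^2\Big)\quad\text{for }y\in\overline{D_2}.\]
Let $\Gamma_k$ be the compact set of points $x$ that realize this minimum for some $y\in\overline{D_2}$. Since $|\psi_k|\ls C\eps$, we have $|g_k|\ls C\eps$, and every minimizing pair satisfies
\[|x-y|\ls C\sqrt\eps,\qquad y=T_k(x):=x+\nabla\psi_k(x).\]
In particular $T_k(\Gamma_k)=\overline{D_2}$.

At almost every point of $\Gamma_k$, the function $\psi_k$ is twice differentiable and $X:=\nabla T_k=I+\nabla^2\psi_k$ is positive semidefinite. By Lemma \ref{lem:rescaled}, $\tr X\ls n+C\eps+\eps^2|X|$. As $|X|\ls\tr X$, we get $\tr X\ls n+C\eps$. The arithmetic-geometric mean inequality then gives
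\begin{equation}\label{eq:jac}
0\ls\det\nabla T_k\ls1+C\eps\quad\text{a.e.\ on }\Gamma_k.
\end{equation}

\emph{Step 3: the gaps lie mostly over the contact sets.} For $k_0\ls k\ls k_1$, let $\omega_k=\phi_{k+1}-\phi_k\gs0$. By \eqref{eq:growth}, $\sum_k\omega_k\ls C$ on $D_5$. Let $x\in\Gamma_k$ and $y=T_k(x)$. Using $x$ as a competitor in the definition of $g_{k+1}(y)$, we find
\[g_{k+1}(y)-g_k(y)\ls\psi_{k+1}(x)-\psi_k(x)=\omega_k(x)-(\omega_k\ast\varrho)(x).\]
Since $\omega_k\gs0$, we have $|\nabla(\omega_k\ast\varrho)|\ls C\int_{D_5}\omega_k$ on $D_4$. Therefore
\[\omega_k(x)\gs\theta_k(y):=(g_{k+1}-g_k)(y)+(\bar\phi_{k+1}-\bar\phi_k)(y)-C\sqrt\eps\int_{D_5}\omega_k .\]
The area formula holds for $T_k\in W^{1,2d}$, because $2d>n$ \cite{MM}. With \eqref{eq:jac} it yields
\[(1+C\eps)\int_{\Gamma_k}\omega_k\gs\int_{\Gamma_k}(\theta_k^+\circ T_k)\det\nabla T_k\gs\int_{D_2}\theta_k.\]
The sum of the $\theta_k$ telescopes. Using $|g_k|+|\psi_k|\ls C\eps$ for the two extreme indices only, we get $\sum_k\theta_k\gs\sum_k\omega_k-C\sqrt\eps$ on $D_2$. Hence
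\[\sum_k\int_{\Gamma_k}\omega_k\gs\sum_k\int_{D_2}\omega_k-C\sqrt\eps.\]
All the $\Gamma_k$ lie in $D_{2+C\sqrt\eps}$, so $\sum_k\int_{\Gamma_k\setminus D_2}\omega_k\ls C\sqrt\eps$. We conclude that
\begin{equation}\label{eq:gaps}
\sum_{k=k_0}^{k_1}\int_{D_2\setminus\Gamma_k}\omega_k\ls C\sqrt\eps.
\end{equation}

\emph{Step 4: \eqref{eq:parab} holds over the contact sets.} Let $x\in\Gamma_k\cap D_2$. Minimality and \eqref{eq:smooth} give
\[\phi_k(y)\gs\phi_k(x)+\nabla\phi_k(x)\cdot(y-x)-C|y-x|^2\]
for $y\in D_4$. After increasing $C$, the bound extends to $|y|<8/r$ by \eqref{eq:growth}. Return to the original variables, with $\bar x=x_0+rx$. On $D(\bar x,4)$ we have
\[f_k(y)\gs P(y):=f_k(\bar x)+\nabla f_k(\bar x)\cdot(y-\bar x)-C|y-\bar x|^2,\]
with equality at $\bar x$. The slope and the mean curvature of $P$ are bounded there by dimensional constants. Applying \eqref{eq:harnack} on $D(\bar x,s)$ for each $s\ls1$, we get $f_k-P\ls M_1|y-\bar x|^2$ on $D(\bar x,1)$, for some $M_1=M_1(d)\gs1$. With this choice of $M_1$, \eqref{eq:parab} holds at $\bar x$ for every $h>0$.

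By \eqref{eq:assigned}, the points assigned to $\Sigma_m(x_0,r)$ therefore lie, after rescaling, in
\[\bigcup_{k=k_0}^{k_1}\{(x,z)\mid x\in D_2\setminus\Gamma_k,\ \phi_k(x)<z<\phi_{k+1}(x)\}.\]
Undoing the rescaling multiplies measures by $r^{d+1}$, so \eqref{eq:gaps} finishes the proof.
\end{proof}

This estimate is useful because each curved slab carries a definite amount of rolling curvature. The same is true for any set close in measure to the epigraph.

\begin{lemma}\label{lem:visible}
There is $M_2=M_2(d)$ such that the following holds. Let $\Sigma=\Sigma_m(x_0,r)$ be curved, let $F$ be the open epigraph of $f_m$, and let $E\subset\R^d$ be measurable. Then
\[|\Sigma|\ls C\,\big|\Sigma\cap\big(\{K_E>1/M_2\}\cup(E\Delta F)\big)\big|.\]
\end{lemma}
\begin{proof}
Write $\phi=\phi_m$. The affine map $\Psi(y,t)=(x_0+ry,\ \ell(x_0+ry)+r^2t)$ sends $\{|y|<1,\ |t-\phi(y)|<1\}$ onto $\Sigma$. Its linear part $L$ satisfies $\|L\|\ls3r$ and $\|L^{-1}\|\ls3r^{-2}$.

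On $D_{1/2}$, the uniform distance from $\bar\phi$ to the affine functions is at least $1/96-C\eps$. So $|\nabla^2\bar\phi(y_1)|\gs c$ at some $y_1\in D_{1/2}$. The trace of this Hessian is at most $C\eps$ in absolute value, so it has a positive eigenvalue of definite size. (For $d=2$ this shows that there are no curved slabs.) By the $\mathcal C^3$ bound, there are a unit vector $e$ and dimensional constants $c_1>0$ and $\rho\in(0,\frac1{10})$ such that $\partial_{ee}\bar\phi\gs c_1$ on $D(y_1,3\rho)$. Let
\[Z=\{(y,t)\mid|y-y_1|<\rho,\ 0<t-\phi(y)<c_1\rho^2/8\}.\]
For $\zeta=(y,t)\in Z$, put $X_0=\rho\,(e,\partial_e\bar\phi(y))$. If $\rho$ and then $\eps$ are small enough, Taylor's formula shows that both points $\zeta\pm X_0$ lie below the graph of $\phi$, at a depth between $c_1\rho^2/4$ and $1/2$. Hence, for a dimensional $\kappa\in(0,1)$,
\begin{equation}\label{eq:below}
\Psi\big(B(\zeta\pm X_0,2\kappa)\big)\subset\Sigma\setminus F.
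\end{equation}

If $\Psi(Z)\subset\{K_E>1/M_2\}\cup(E\Delta F)$, we are done. Otherwise, some $\zeta\in Z$ satisfies $\Psi(\zeta)\in E$ and $K_E(\Psi(\zeta))\ls1/M_2$. Then $E$ contains a ball of radius $M_2/2$ containing $\Psi(\zeta)$, and hence one of radius $M_2/4$ with $\Psi(\zeta)$ on its boundary. That is, for some unit vector $\nu$,
\[\Psi(\zeta)+Y\in E\quad\text{whenever }Y\cdot\nu>2|Y|^2/M_2.\]
By symmetry, at least half of the set $B(X_0,\kappa)\cup B(-X_0,\kappa)$ consists of points $X$ with $LX\cdot\nu\gs0$. For these, $Y=LX+\frac\kappa3r^2\nu$ satisfies $Y\cdot\nu\gs\kappa r^2/3$ and $|Y|\ls Cr$. If $M_2$ is large, $\Psi(\zeta)+Y$ therefore lies in $E$. By \eqref{eq:below} it also lies in $\Sigma\setminus F$. Thus $|\Sigma\cap(E\setminus F)|\gs cr^{d+1}$.
\end{proof}

\section{Integrability of the rolling curvature}\label{sec:integrability}
We now combine the two previous sections into an inequality for the distribution function of the rolling curvature. We first work at unit scale, and write $B^\ast=B(0,20)$.

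\begin{prop}\label{prop:local}
There is $M=M(d)\gs1$ and, for each small $\eps>0$, there is $\mu=\mu(d,\eps)\in(0,1)$ with the following property. Let $E_1\supset\dots\supset E_N$ be measurable sets and $K=\max_kK_{E_k}$. For $j\gs0$, let $F^j_1\supset\dots\supset F^j_N$ be $2^j\mu$-minimizers, and put $S_j=B^\ast\cap\bigcup_k(E_k\Delta F_k^j)$. If
\begin{equation}\label{eq:small}
|S_j|\ls\delta^{d+1}2^{-jd}\quad\text{for all }j\gs0,
\end{equation}
then
\[|\{K>M\}\cap B(0,1)|\ls C\sqrt\eps\,|\{K>1/M\}\cap B^\ast|+C\sum_{j\gs0}2^{ja}|S_j|.\]
\end{prop}
\begin{proof}
Write $F_k=F_k^0$. Take $\mu=\eps^2\tau(\eps^2)$ and $M=\max(2M_1+2,M_2)$.

\emph{Step 1: a common chart.} Let $I$ be the set of indices for which $\partial F_k$ meets $B(0,2)$. By nestedness it is an interval. For $k\in I$, Proposition \ref{prop:reg} shows that $F_k$ is an $\eps^2$-Lipschitz epigraph in a ball of radius $\eps^{-2}$ centered on $\partial F_k\cap B(0,2)$. Since these epigraphs are nested, their directions differ by at most $C\eps^2$. After one rotation, the $F_k$ with $k\in I$ are therefore given in $D_{100}\times(-100,100)$ by epigraphs of functions $f_k$ that satisfy \eqref{eq:family} and $|f_k|\ls3$. All their slabs lie in $B^\ast$.

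\emph{Step 2: the exceptional sets.} Let $\mathcal B$ be the set of Proposition \ref{prop:stack} for this family. Applying Lemma \ref{lem:visible} to the disjoint slabs $\Sigma^i$, each with its own set $E_m$, gives
\[|\mathcal B|\ls C\sqrt\eps\,\big(|\{K>1/M\}\cap B^\ast|+|S_0|\big).\]
Let $W$ be the union of all slabs $\Sigma_k(x,r)$ such that $|S_j\cap\Sigma_k(x,r)|>\delta^{d+1}2^{-ja}r^{d+1}$ for some $j$. Lemma \ref{lem:cover}, applied for each $j$, gives $|W|\ls C\sum_j2^{ja}|S_j|$.

Let $\zeta=(x,z)\in B(0,1)$ lie outside $\mathcal B\cup W\cup S_0$ and outside the null set $\bigcup_k\partial F_k$. We will show that $K_{E_k}(\zeta)\ls M$ for every $k$ with $\zeta\in E_k$. This suffices, since the other indices are handled by applying the same argument to the complements, in reverse order. A ball contained in $E_k$ is contained in all the larger sets. We may therefore assume that $k$ is the last index with $\zeta\in E_k$. As $\zeta\notin S_0$, it is also the last index with $\zeta\in F_k$.

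By \eqref{eq:small}, Lemma \ref{lem:chain} applies with $U=B^\ast$, $r=1$, $E=E_k$ and $G_j=F_k^j$. If $\dist(\zeta,\partial F_k)\gs1/2$, it shows that $B(\zeta,1/4)$ misses $\partial E_k$, so that $K_{E_k}(\zeta)\ls4\ls M$. In the remaining case $k\in I$ and $h=z-f_k(x)\in(0,1)$. Also $z<f_{k+1}(x)$ if $k+1\in I$. Since $\zeta\notin\mathcal B$, \eqref{eq:parab} holds for some $b$.

\emph{Step 3: from $F_k$ to $E_k$.} Let $Q_r=D(x,r)\times(-10,10)$. For $r=1,\frac12,\frac14,\dots$, consider the statement
\begin{equation}\label{eq:ind}
E_k\text{ and all the }F^j_k\text{ coincide with }F_k\text{ in }\{(y,t)\in Q_r\mid|t-f_k(y)|>r^2/4\}.
\end{equation}
The set in \eqref{eq:ind} has two connected components. For $r=1$, the application of Lemma \ref{lem:chain} just made shows that they miss $\partial E_k$ and all the $\partial F_k^j$. Each has measure greater than $2\delta^{d+1}$, so \eqref{eq:small} gives \eqref{eq:ind} for $r=1$.

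Suppose that \eqref{eq:ind} holds for some $r$ with $r^2>h$. Then $(F^j_k\Delta E_k)\cap Q_r\subset S_j\cap\Sigma_k(x,r)$. This slab contains $\zeta$, which is not in $W$. Together with \eqref{eq:small}, this gives the assumption of Lemma \ref{lem:chain} with $U=Q_r$. By \eqref{eq:ind}, every point $\xi=(y,t)\in Q_{r/2}$ of $\partial E_k$ or of $\partial F_k^j$ has $|t|\ls4$, so $B(\xi,r/2)\subset Q_r$. The lemma then yields $|t-f_k(y)|\ls r^2/50<r^2/16$. By connectedness, \eqref{eq:ind} holds for $r/2$.

Thus \eqref{eq:ind} holds down to and including the first $r$ with $r^2\ls h$. It follows that
\[\partial E_k\cap Q_1\subset\{(y,t)\mid|t-f_k(y)|\ls h/4+|y-x|^2\}.\]
By \eqref{eq:parab}, $\partial E_k\cap Q_1$ therefore misses the open epigraph of
\[y\mapsto f_k(x)+\tfrac34h+b\cdot(y-x)+(M_1+1)|y-x|^2.\]
This epigraph contains $\zeta$, and it is a union of balls of radius $1/(2M_1+2)\ls1/4$. Any of these balls that contains $\zeta$ lies in $Q_1$. Hence $K_{E_k}(\zeta)\ls2M_1+2\ls M$.
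\end{proof}

\begin{prop}\label{prop:global}
Let $u\in L^1_{\rm loc}(\R^d)$ have bounded level-sets, and let $\gamma$ be nonincreasing. Assume that for each $\lambda>0$ there is a function $u^\lambda$ whose level-sets are $\lambda$-minimizers, with $|\{u\neq u^\lambda\}|\ls\gamma(\lambda)$. Let $K$ be the maximum of $K_{E^t(u)}$ over finitely many levels $t$ of the same sign, and put $m(\lambda)=|\{K>\lambda\}|$. Then, with $\eps,\mu,M$ as above,
\begin{equation}\label{eq:goodlambda}
m(M\lambda)\ls C\sqrt\eps\,m(\lambda/M)+C\sum_{j\gs0}\big(2^{ja}+2^{jd}\chi_j(\lambda)\big)\gamma(2^j\mu\lambda)\qquad\text{for all }\lambda>0.
\end{equation}
Here $\chi_j(\lambda)=1$ if $(2^j\lambda)^d\gamma(2^j\mu\lambda)>\delta^{d+1}$, and $\chi_j(\lambda)=0$ otherwise. In consequence, for $d<s<\infty$,
\begin{equation}\label{eq:Ks}
\int_{\R^d}K_u^s\ls C(d,s)\int_0^\infty\lambda^{s-1}\gamma(\lambda)\dd\lambda.
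\end{equation}
\end{prop}
\begin{proof}
Cover $\R^d$ by balls of radius $1/\lambda$ whose $20$-fold enlargements have bounded overlap. Rescale each to the unit ball, and take for $F_k^j$ the rescaled level-sets of $u^{2^j\mu\lambda}$ at the chosen levels. The balls for which \eqref{eq:small} fails at a given $j$ have total measure at most $C2^{jd}\gamma(2^j\mu\lambda)$, and there are none if $\chi_j(\lambda)=0$. Summing Proposition \ref{prop:local} over the balls for which \eqref{eq:small} holds gives \eqref{eq:goodlambda}.

Since $K$ vanishes outside a bounded set, $J(L)=\int_0^L\lambda^{s-1}m(\lambda)\dd\lambda$ is finite for each $L$. Multiplying \eqref{eq:goodlambda} by $\lambda^{s-1}$ and integrating over $(0,L)$, we get
\[M^{-s}J(ML)\ls C\sqrt\eps\,M^sJ(L/M)+C\mu^{-s}\sum_{j\gs0}2^{j(d-s)}\int_0^\infty\lambda^{s-1}\gamma(\lambda)\dd\lambda.\]
As $M$ and $C$ do not depend on $\eps$, we can fix $\eps$ with $C\sqrt\eps M^{2s}\ls1/2$ and absorb the first term on the right. Letting $L\to\infty$ gives \eqref{eq:Ks} for $K$, with a constant independent of the chosen levels. Monotone convergence for each sign and \eqref{eq:sup} give it for $K_u$.
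\end{proof}

\subsection{Subcritical exponents}
\begin{theorem}\label{thm:sub}
Let $2\ls d\ls7$, $1<q<d/(d-1)$ and $u\in L^q(\R^d)$. Then $\partial\TV(u)\neq\emptyset$ if and only if $K_u\in L^p(\R^d)$. In that case
\[\frac1d\min_{v\in\partial\TV(u)}\|v\|_{L^p}\ \ls\ \|K_u\|_{L^p}\ \ls\ C(d,p)\min_{v\in\partial\TV(u)}\|v\|_{L^p}.\]
\end{theorem}
\begin{proof}
Sufficiency and the first inequality follow from Proposition \ref{prop:suff}. If $v\in\partial\TV(u)$, Lemmas \ref{lem:bounded} and \ref{lem:trunc} allow us to use \eqref{eq:Ks} with $s=p$ and $\gamma=\gamma_v$. We conclude by \eqref{eq:gammaint}.
\end{proof}

\subsection{The critical exponent}
For $p=d$ the series used above diverges. The factors $\chi_j$ cut it off at the scale below which $|v|^d$ no longer concentrates.

\begin{theorem}\label{thm:crit}
Let $2\ls d\ls7$, $q=d/(d-1)$ and $u\in L^q(\R^d)$. Then $\partial\TV(u)\neq\emptyset$ if and only if $K_u\in L^d(\R^d)$.

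More precisely, there is $\eta_d>0$ with the following property. Let $v\in\partial\TV(u)$, let $u$ vanish outside a ball of radius $R$, and let $\Lambda>0$ satisfy $\|v\|_{L^d(\{|v|>\Lambda\})}\ls\eta_d$. Then
\begin{equation}\label{eq:log}
\int_{\R^d}K_u^d\ls C\log(2+\Lambda R)\int_{\R^d}|v|^d.
\end{equation}
\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. Given a subgradient, a radius $R$ exists by Lemma \ref{lem:bounded} and a level $\Lambda$ by dominated convergence. It remains to prove \eqref{eq:log}, and we may assume $u\ne0$.

We use \eqref{eq:goodlambda} with $\gamma=\gamma_v$, and with $\eps$ fixed so that $C\sqrt\eps M^{2d}\ls1/2$. Then $\mu$ depends only on $d$. Define $\eta_d$ by $(2\eta_d/\mu)^d=\delta^{d+1}$. By \eqref{eq:gammaint}, $\chi_j(\lambda)=0$ as soon as $2^j\mu\lambda\gs2\Lambda$. On the range $\lambda\gs1/R$, only the indices with $2^j<2\Lambda R/\mu$ can therefore have $\chi_j\ne0$. There are at most $C\log(2+\Lambda R)$ of them. For every $j$, \eqref{eq:gammaint} also gives
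\[\int_0^\infty\lambda^{d-1}\gamma_v(2^j\mu\lambda)\dd\lambda\ls C2^{-jd}\|v\|_{L^d}^d.\]
Multiply \eqref{eq:goodlambda} by $\lambda^{d-1}$ and integrate over $(1/R,L)$. On $(0,1/R)$, use instead that $m\ls CR^d$. With $J(L)=\int_0^L\lambda^{d-1}m(\lambda)\dd\lambda$, and since $a<d$, we obtain
\[J(ML)\ls\tfrac12J(L/M)+C+C\log(2+\Lambda R)\|v\|^d_{L^d}.\]
The constant term is bounded by a multiple of the last one, because \eqref{eq:levels} and the isoperimetric inequality give $\|v\|_{L^d}\gs\Theta_d$. We conclude as in Proposition \ref{prop:global}.
\end{proof}

In Example \ref{ex:log} one can take $R=2$ and $\Lambda=C/s$, so the logarithm in \eqref{eq:log} has the optimal order.

\section{Consequences for curvatures and regularized solutions}
\paragraph{The Calder\'on--Zygmund inequality for all exponents.}
In Example \ref{ex:dust}, the balls are stopped by small separate components. The second fundamental form does not see such obstacles, and for it we obtain the full classical range of exponents. We write $|\II_u(x)|$ for the largest absolute value of the principal curvatures at $x$ of the hypersurface $\{u=u(x)\}$.

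\begin{theorem}\label{thm:CZ}
Let $2\ls d\ls7$ and $v\in\partial\TV(u)$. Let $U$ be an open set on which $u$ is of class $\mathcal C^2$ with $\nabla u\neq0$. Then, for all $1<s<\infty$ and $\lambda>0$,
\[\|\II_u\|_{L^s(U)}\ls C(d,s)\|v\|_{L^s(\R^d)},\qquad\big|\{x\in U\mid|\II_u(x)|>\lambda\}\big|\ls\frac C\lambda\|v\|_{L^1(\R^d)}.\]
\end{theorem}
\begin{proof}
Let $u^\lambda$ be given by Lemma \ref{lem:trunc}. We first show that
\begin{equation}\label{eq:II}
|\II_u|\ls K_{u^\lambda}\quad\text{a.e.\ on }U\cap\{u=u^\lambda\}.
\end{equation}
Locally there are $\mathcal C^2$ coordinates $(y,z)$ with $z=u$. Almost every point $x$ of $U\cap\{u=u^\lambda\}$ is a Lebesgue point of $u^\lambda$ and a density point of that set, both for balls and for the boxes $\{|y-y(x)|<r,\ |z-u(x)|<r^2\}$. Indeed, these boxes are the balls of a metric for which Lebesgue measure is doubling.

Let $x$ be such a point, with $K_{u^\lambda}(x)<1/\rho$. Taking limits of almost optimal balls in the definitions of $\Op_\rho$ and $\Cl_\rho$, we find balls $B^\pm$ of radius $\rho$, with $x$ in their closures, on which $\pm(u^\lambda-u(x))\gs0$. The sets $N^\pm=B^\pm\cap\{\pm(u-u(x))<0\}$ are contained in $\{u\neq u^\lambda\}$ up to null sets. Their density at $x$ with respect to balls is zero, so $B^\pm$ is tangent at $x$ to the level hypersurface, with inner normal $\pm\nabla u/|\nabla u|$. If a principal curvature exceeded $1/\rho$ in absolute value, one of the sets $N^\pm$ would fill a fixed fraction of every small box. This proves \eqref{eq:II}.

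Now fix $P>\max(d,s)$ and apply \eqref{eq:Ks}, with exponent $P$, to the function $u^\lambda$. As its approximation at level $t$, use $u^t$ when $t<\lambda$ and $u^\lambda$ itself when $t\gs\lambda$. We can then take $\gamma(t)=2\gamma_v(t)1_{\{t<\lambda\}}$. By \eqref{eq:II}, Chebyshev's inequality and the monotonicity of $\gamma_v$,
\[|\{x\in U\mid|\II_u|>\lambda\}|\ls\gamma_v(\lambda)+|\{K_{u^\lambda}>\lambda\}|\ls\frac{C(d,P)}{\lambda^P}\int_0^\lambda t^{P-1}\gamma_v(t)\dd t.\]
Integrating against $\lambda^{s-1}\dd\lambda$ and using \eqref{eq:gammaint} gives the first inequality. The second follows by taking $P=d+1$ and using $\gamma_v(t)\ls2\|v\|_{L^1}/t$.
\end{proof}

\paragraph{Changes of variables.}
The mean curvature of a stretched hypersurface is not controlled by that of the original one, so it is not clear a priori that the source condition survives a change of aspect ratio of the image. Example \ref{ex:simons} shows that it need not for $d\gs8$.

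\begin{cor}\label{cor:diffeo}
Let $2\ls d\ls7$, $q=d/(d-1)$, and let $\Phi$ be a $\mathcal C^2$ diffeomorphism of $\R^d$. If $\partial\TV(u)\neq\emptyset$, then $\partial\TV(u\circ\Phi^{-1})\neq\emptyset$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:bounded}, both functions have compact support, and so do their rolling curvatures. On a compact set, the image under $\Phi$ of a ball of small radius $r$ is a union of balls of radius $c_\Phi r$. Hence $K_{u\circ\Phi^{-1}}\circ\Phi\ls C_\Phi(1+K_u)$ there, and Theorem \ref{thm:crit} applies.
\end{proof}

\paragraph{Uniform regularity of regularized solutions.}
Finally we return to \eqref{eq:P}, under the assumptions on $A$, $Y$ and $\sigma$ made in \cite{IM}. Suppose that the source condition holds, and let $u_i$ be minimizers for parameters $\alpha_i\to0$ and perturbations with $\|w_i\|_Y^{\sigma-1}\ls c_0\alpha_i$. By \cite[Secs.\ 3 and 4]{IM}, there are $v_i\in\partial\TV(u_i)$ and a sequence $v_i^0$, strongly convergent in $L^p$, such that $\|v_i-v_i^0\|_{L^p}\ls\eta(c_0)$, where $\eta(c_0)\to0$ as $c_0\to0$. If $p=d$ and $c_0$ is small, the $u_i$ are supported in a common ball \cite[Sec.\ 5.1]{IM}. In that work these facts lead to uniform density estimates for each level-set. They now give a uniform second order estimate for all the level-sets together.

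\begin{cor}
In this situation, let $2\ls d\ls7$, and assume that either $p>d$ or $c_0$ is small enough. Then $\sup_i\|K_{u_i}\|_{L^p}<\infty$. In particular, there is $C_0$ such that
\[\big|\{\Op_ru_i\neq\Cl_ru_i\}\big|\ls C_0\,r^p\qquad\text{for all }i\text{ and all }r>0.\]
\end{cor}
\begin{proof}
The $v_i$ are bounded in $L^p$, which settles the case $p>d$ by Theorem \ref{thm:sub}. For $p=d$, choose $c_0$ so that also $\eta(c_0)\ls\eta_d/2$. The measure of $\{|v_i|>\Lambda\}$ tends to zero as $\Lambda\to\infty$, uniformly in $i$, and the functions $|v_i^0|^d$ are equiintegrable. Hence one value of $\Lambda$ gives $\|v_i\|_{L^d(\{|v_i|>\Lambda\})}\ls\eta_d$ for all $i$, and \eqref{eq:log} applies with the same $\Lambda$ and $R$ along the whole sequence.
\end{proof}

\end{document}
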